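# When the inertial disc of a bipedal robot keeps it upright in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar model of a biped with an inertial disc, the mean disc speed has no influence on the step. We ask what it does when the robot is free to roll and to yaw. The robot has any number of mirror-symmetric links, point feet in its symmetry plane and no lateral actuator. It walks on level ground with ideal contact, under a feedback that stabilizes a planar gait. Suppose that the foot pivots without friction and that the center of mass has nonzero vertical velocity at touchdown. Then some disc speed makes the gait exponentially stable in space, up to heading, position and disc angle, if and only if an explicit function of the touchdown posture has modulus less than one. We determine the required direction of spin at high speed and the asymptotic density of the stabilizing speeds, also with viscous pivot friction. Under a stronger condition on the posture, every high enough speed in that direction works. If in addition the feedback is rescaled with the measured lean, a fast enough disc rights the robot from any given lean below 90°.

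*Keywords:* Walking robots, Hybrid model, Gyroscopic stabilization, Poincaré map, Averaging.

## 1. Introduction

A biped designed in the sagittal plane is usually kept there by a boom. Without the boom, a point foot leaves roll and yaw unactuated, and the robot can fall sideways.

Novaes, Pereira da Silva and Rouchon (2013) study planar bipeds that carry an inertial disc, in the hybrid framework of Westervelt et al. (2007). Their controller regulates the geometry of the step, its speed and the angular momentum. They observe that an offset in the momentum reference gives the disc any desired mean speed. In the plane this offset changes nothing else, but in space it turns the disc into a gyroscope. We ask whether the offset can replace the boom.

Lateral balance is commonly obtained from lateral actuation, as in Kuo (1999) and Chevallereau, Grizzle and Shih (2009), or from a mechanical coupling of lean to steering, as in Wisse and Schwab (2005). Coleman, Chatterjee and Ruina (1997) showed that impacts can make the planar motion of a rigid rimless wheel asymptotically stable in space. They used numerical computation and an expansion for many spokes.

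The idea of fitting a biped with a gyroscope is also known. Wong and Hung (1996) use an actively precessed one. The closest work is Mayer et al. (2006), who report simulations of walkers stabilized laterally by a rotor that also serves as a reaction wheel. We know of no theorem saying which gaits can be stabilized in this way, or at which speeds.

The mechanism found here is the following. Let $\sigma$ be the pitch angular momentum about the stance foot and $\phi$ the lean. For a fast disc, the vertical angular momentum is close to $\sigma\sin\phi$, and without friction it is conserved during the step. Gravity takes $\sigma$ from its value $\sigma^+$ after one impact to its value $\sigma^-$ before the next. The impact resets $\sigma$ and leaves $\phi$ unchanged. So each step multiplies $\sin\phi$ by about $\sigma^+/\sigma^-$.

For a disc spinning forward, this factor is below one when the center of mass is descending at touchdown. The same descent condition is known to govern the fore-aft stability of planar walkers under virtual constraints; see Chevallereau et al. (2018). The steps can, however, also pump the nutation of the gyroscope. For some postures this produces instability at arbitrarily high disc speeds, and for others it excludes stability at every speed.

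Section 2 derives the spatial model. Section 3 introduces the offset and estimates one step by classical averaging (see Arnold, Kozlov and Neishtadt, 2006). Section 4 contains the main results: the stability criterion, and a nonlinear theorem on recovery from a lean. Section 5 applies them to the two-legged robot with a disc at the hip.

## 2. Dynamic model in space

The planar robot has coordinates $\mathbf q=(q_d,\mathbf q_r,q_N)$. These are the relative angle of the disc, the other joint angles and one absolute angle. In single support,

$$\mathbf D(\mathbf q_r)\ddot{\mathbf q}+\mathbf C(\mathbf q_r,\dot{\mathbf q})\dot{\mathbf q}+\mathbf G(\mathbf q_r,q_N)=\mathbf B\mathbf u .$$

We release it from the vertical plane under the following hypotheses.

- **H1.** The links are mirror-symmetric about a common plane, which contains the point feet and is normal to the joint axes. The disc is a solid of revolution, with axial inertia $I_d$.
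- **H2.** The ground is level and the stance foot is an ideal ball joint. It receives a torque about the vertical equal to $-\nu$ times the vertical angular velocity of its link, with $\nu\ge0$.
- **H3.** Touchdown is an instantaneous plastic impact. The only external impulse is a force at the landing foot, and the motors give no impulse. The other foot leaves the ground and the legs exchange roles.

### 2.1 Single support

The plane of the robot has heading $\psi$ and lean $\phi$, with $|\phi|<\pi/2$. Attach to it a frame with $x$ forward along the ground, $z$ upward in the plane and $y$ to the left. The angles $\mathbf q$ are measured about $y$, so that a wheel rolling forward turns positively.

In this frame the vertical is $(0,\sin\phi,\cos\phi)$. The angular velocity of the frame is $(w_x,\,w_z\tan\phi,\,w_z)$, where

$$\mathbf w=(w_x,w_z)\triangleq(\dot\phi,\ \dot\psi\cos\phi).$$

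Put $\mathbf v\triangleq\dot{\mathbf q}+w_z\tan\phi\,\mathbf e_N$. Its entries are the joint rates and the reading of a pitch rate gyro.

Let $m$ be the total mass and $\mathbf c=(c_x,c_z)$ the center of mass relative to the stance foot. Let $\mathbf I$ be the $(x,z)$ block of the inertia tensor about the center of mass, which is positive definite. Define

$$\mathbf n\triangleq(-c_z,c_x),\qquad \mathbf J\triangleq\mathbf I+m\,\mathbf n\mathbf n^T,\qquad j\triangleq\sqrt{\det\mathbf J},\qquad \mathbf E\triangleq\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

None of these depends on $q_d$. Vectors are columns, and $\mathbf 1$ is the identity matrix.

The velocity field of the robot is the sum of a planar part, given by $\mathbf v$, and a lateral part, given by $\mathbf w$. By H1 the two parts are orthogonal for the kinetic energy. The Lagrangian is therefore

$$\tfrac12\mathbf v^T\mathbf D\mathbf v+\tfrac12\mathbf w^T\mathbf J\mathbf w-mgc_z\cos\phi .$$

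Let $\theta(\mathbf q_r,q_N)$ be the pitch angle of the link that carries the stance foot, and let $\omega\triangleq\partial_{\mathbf q}\theta\cdot\mathbf v$. The friction torque is $\tau=-\nu(w_z\cos\phi+\omega\sin\phi)$. Since $\mathbf D$ depends only on $\mathbf q_r$, Lagrange's equations for $\mathbf q$ are

$$\mathbf D\dot{\mathbf v}+\mathbf C(\mathbf q_r,\mathbf v)\mathbf v+\mathbf G\cos\phi=\mathbf B\mathbf u+\tfrac12\partial_{\mathbf q}(\mathbf w^T\mathbf J\mathbf w)+\tau\sin\phi\,\partial_{\mathbf q}\theta. \tag{1}$$

The angular momentum about the foot is $(p_x,\sigma,p_z)$, where $\mathbf p\triangleq\mathbf J\mathbf w$ and $\sigma\triangleq\mathbf e_N^T\mathbf D\mathbf v$. The $x$ and $z$ components of its balance in the moving frame give

$$\dot{\mathbf p}=\mathbf E\big(\sigma\mathbf w+\mathbf f\sin\phi-w_z\tan\phi\;\mathbf p\big)-\nu\cos^2\!\phi\;w_z\mathbf e_z, \tag{2}$$

with $\mathbf f\triangleq mg\,\mathbf c+\nu\omega\cos\phi\,\mathbf e_x$. The vertical component gives

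$$\frac{d}{dt}(\sigma\sin\phi+p_z\cos\phi)=\tau. \tag{3}$$

### 2.2 Impact

The height of the swing foot is its $z$ coordinate times $\cos\phi$, so the touchdown condition is the planar one. Superscripts $-$ and $+$ denote values before and after the impact. If $d>0$ is the step length, then $\mathbf c^+=\mathbf c^--d\,\mathbf e_x$. The quantities $\phi$, $\psi$ and $\mathbf I$ do not jump.

By H3, the new velocity field is the projection of the old one, orthogonal for the kinetic energy, onto the fields that leave the landing foot at rest. This projection acts separately on the planar and lateral parts. Hence $(\mathbf q,\mathbf v)$ undergoes exactly the planar impact map.

The lateral velocity of the center of mass is $\mathbf n^T\mathbf w$, so the lateral projection reads

$$\mathbf I(\mathbf w^+-\mathbf w^-)+m\,\mathbf n^+\big((\mathbf n^+)^T\mathbf w^+-(\mathbf n^-)^T\mathbf w^-\big)=0 .$$

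Equivalently, $\mathbf p^+=\mathbf K\mathbf p^-$ with

$$\mathbf K\triangleq\big(\mathbf I+m\,\mathbf n^+(\mathbf n^-)^T\big)(\mathbf J^-)^{-1}=\mathbf 1-md\,\mathbf e_z(\mathbf n^-)^T(\mathbf J^-)^{-1}. \tag{4}$$

## 3. The disc speed as a design parameter

### 3.1 Offsetting the angular momentum

For a real offset $\mu$, define the sagittal state

$$\mathbf x\triangleq(\mathbf q_r,\ q_N,\ \tilde{\mathbf v}),\qquad \tilde{\mathbf v}\triangleq\mathbf v-(\mu/I_d)\,\mathbf e_d .$$

Then $\sigma-\mu$ is a function of $\mathbf x$ alone.

We use a smooth feedback $\mathbf u=\mathbf U(\mathbf x)$, where the function $\mathbf U$ does not depend on $\mu$. For the controller of Novaes et al. (2013), this means replacing the momentum reference $S(q_N)$ by $S(q_N)+\mu$. Only the large leans of Section 4.2 will require $\mathbf U$ to depend on $\phi$ as well.

The disc rate enters the kinetic energy only through the square of a linear form in $\mathbf v$ with constant coefficients. It is therefore absent from (1). Also, a pure rotation of the disc leaves both feet at rest, so the impact preserves it. Consequently,

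$$\dot{\mathbf x}=\mathbf F(\mathbf x,\phi,\mathbf w),\qquad \mathbf x^+=\Delta(\mathbf x^-), \tag{5}$$

where **$\mathbf F$ and $\Delta$ are smooth and independent of $\mu$**. Setting $\phi=0$ and $\mathbf w=0$ gives the planar closed loop.

A *gait* is a solution of the planar closed loop that repeats at every step. We require that its swing foot leave and meet the ground transversally, and that it be an exponentially stable fixed point of the planar return map in $\mathbf x$. As is customary, scuffing in mid-step is ignored. The controller of Novaes et al. (2013) is designed to produce such gaits. We fix one and use no other property of the controller.

### 3.2 Poincaré map

Take the section just before touchdown, with variables $(\mathbf x,\phi,\mathbf w)$. The heading, the position on the ground and $q_d$ do not enter the equations and are left out. The gait is *stable in space* if it is an exponentially stable fixed point of this return map, that is, if all its multipliers have modulus less than one.

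The set $\{\phi=0,\ \mathbf w=0\}$ is invariant whatever the torques, so the Jacobian of the return map is block triangular. One diagonal block is the stable planar Jacobian. The other is a $3\times3$ matrix $\mathbf M(\mu)$, obtained by applying (4) and then integrating along the gait the system

$$\dot\phi=w_x,\qquad \dot{\mathbf p}=\mathbf E(\sigma\mathbf w+\mathbf f\phi)-\nu w_z\mathbf e_z. \tag{6}$$

The input does not appear in (6). Thus **$\mathbf M(\mu)$ is the same for every smooth feedback $\mathbf u(\mathbf x,\phi,\mathbf w)$ that produces the gait**.

To a touchdown posture we attach the numbers

$$a\triangleq c_x^-+c_z^-\frac{I_{xz}}{I_{xx}},\qquad \kappa\triangleq1-\frac{mI_{xx}\,a\,d}{(j^-)^2},\qquad r\triangleq\sqrt{\frac{j^+}{j^-}}. \tag{7}$$

The line through the center of mass with direction $\mathbf I^{-1}\mathbf e_z$ meets the ground at a distance $a$ ahead of the rear foot.

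To the gait we attach

$$\rho\triangleq\exp\Big(-\frac\nu2\int_{\rm step}\frac{J_{xx}}{j^2}\,dt\Big),\qquad k_1\triangleq\rho r,\qquad k_2\triangleq\frac{\rho\kappa}{r},\qquad \delta\triangleq\Delta_\sigma+\nu\Delta_\theta. \tag{8}$$

Here $\Delta_\theta$ is the angle swept by $\theta$ during a step, and $\Delta_\sigma\triangleq\sigma^--\sigma^+$. Angular momentum about the landing foot is conserved at the impact, so

$$\Delta_\sigma=-m\,d\,\dot c_z^-. \tag{9}$$

None of these numbers depends on $\mu$.

### 3.3 Coordinates for lean and nutation

The matrix

$$\mathbf T\triangleq\frac1{\sqrt{jJ_{xx}}}\begin{pmatrix}j&0\\-J_{xz}&J_{xx}\end{pmatrix}$$

satisfies

$$\det\mathbf T=1,\qquad \mathbf T^T\mathbf T=j\,\mathbf J^{-1},\qquad \mathbf T\mathbf E\mathbf J^{-1}\mathbf T^{-1}=\mathbf E/j. \tag{10}$$

For $\sigma\ne0$, define a lean variable $\alpha$ and a nutation variable $\boldsymbol\xi$ by

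$$\alpha\triangleq\sin\phi+\frac{p_z\cos\phi}{\sigma},\qquad \boldsymbol\xi\triangleq\mathbf T\Big(\mathbf p+\frac\alpha\sigma\,\mathbf J\mathbf f\Big). \tag{11}$$

For each $\mathbf x$, these are local coordinates in place of $(\phi,\mathbf w)$ near the origin.

**Lemma 1.** *At every touchdown posture, $\det\mathbf K=\kappa$ and*

$$\mathbf T^+\mathbf K(\mathbf T^-)^{-1}=\operatorname{diag}(r,\kappa/r),\qquad |\kappa|<r^2,\qquad r^4=1+\frac{mI_{xx}\,d\,(d-2a)}{(j^-)^2}.$$

*In particular $|k_2|<k_1$, and $r<1$ if and only if $a>d/2$.*

**Proof.** Since $\mathbf n^T\mathbf c=0$, we have $\mathbf J\mathbf c=\mathbf I\mathbf c$. Before the impact this gives

$$\mathbf n^T\mathbf J^{-1}\mathbf e_z=\mathbf e_x^T\mathbf J\mathbf c/j^2=I_{xx}a/j^2 .$$

So $\det\mathbf K=\kappa$ by (4). The formula for $r^4$ follows from $j^2=\det\mathbf I+m\,\mathbf c^T\mathbf I\mathbf c$ and $\mathbf c^+=\mathbf c^--d\,\mathbf e_x$.

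The three factors of $\mathbf T^+\mathbf K(\mathbf T^-)^{-1}$ are lower triangular, and $J_{xx}$ does not jump. Hence the diagonal of the product is $(r,\kappa/r)$. The rotation $\mathbf w=\mathbf e_x$ leaves both feet at rest, so the impact preserves it. As $\mathbf T\mathbf J\mathbf e_x$ is parallel to $\mathbf e_x$, the product is diagonal.

Finally, take $\mathbf T^-\mathbf p^-=\mathbf e_z$. Then $\mathbf w^-=(\mathbf T^-)^T\mathbf e_z/j^-$, and the landing foot has lateral velocity $d\,w_z^-\neq0$. The projection therefore strictly lowers the lateral energy $|\mathbf T\mathbf p|^2/2j$. This says $(\kappa/r)^2/j^+<1/j^-$, that is, $|\kappa|<r^2$. ∎

The next lemma concerns the full nonlinear motion, and allows $\mathbf U$ to depend on $\phi$. Fix a compact set $\mathcal K$ of values of $(\mathbf x,\phi)$ in the domain of (5), and a bound on the duration of a step. Write $\varepsilon\triangleq1/|\mu|$. The constants in $O(\cdot)$ depend only on these data, the robot and the feedback.

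**Lemma 2.** *Let $\varepsilon$ be small. Consider a motion that starts with a touchdown at $t=0$, from the values $(\alpha^-,\boldsymbol\xi^-)$, and continues in single support. As long as $(\mathbf x,\phi)\in\mathcal K$ and $|\mathbf w|\le\eta\le1$,*

$$\alpha(t)=\Big(1-\frac{\delta(t)}\mu\Big)\alpha^-+O\big(\varepsilon|\boldsymbol\xi^-|+\varepsilon^2|\alpha^-|\big), \tag{12}$$

$$\boldsymbol\xi(t)=\rho(t)\,e^{\Theta(t)\mathbf E}\operatorname{diag}(r,\kappa/r)\,\boldsymbol\xi^-+O\big((\varepsilon+\eta)|\boldsymbol\xi^-|+\varepsilon|\alpha^-|\big). \tag{13}$$

*Here*

$$\delta(t)=\int_{0^+}^t(\dot\sigma+\nu\omega),\qquad \rho(t)=\exp\Big(-\frac\nu2\int_0^t\frac{J_{xx}\cos^2\phi}{j^2}\Big),\qquad \Theta(t)=\int_0^t\Big(\frac\sigma j+h(\mathbf x)\Big),$$

*and $h$ is a smooth function independent of $\mu$.*

**Proof.** By (5), every smooth function of $(\mathbf x,\phi)$ has a time derivative bounded independently of $\mu$. This applies in particular to $\sigma-\mu$ and to $\mathbf J\mathbf f$. From (11),

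$$\mathbf p=\mathbf T^{-1}\boldsymbol\xi+O(\varepsilon|\alpha|),\qquad \sin\phi=\alpha+O(\varepsilon|\mathbf p|). \tag{14}$$

Put $\beta\triangleq|\boldsymbol\xi^-|+\varepsilon|\alpha^-|$.

*The impact.* Since $\phi$ does not jump, (14) and Lemma 1 give

$$\alpha^+=\alpha^-+O(\varepsilon\beta),\qquad \boldsymbol\xi^+=\operatorname{diag}(r,\kappa/r)\,\boldsymbol\xi^-+O(\varepsilon|\alpha^-|+\varepsilon^2\beta). \tag{15}$$

*The equations in the new variables.* Equation (3) says that $\sigma\alpha$ has derivative $\tau$. With (14), it gives

$$\dot\alpha=-\frac{\dot\sigma+\nu\omega}{\mu}\,\alpha+O\big(\varepsilon|\boldsymbol\xi|+\varepsilon^2|\alpha|\big). \tag{16}$$

In (2) we substitute the identity

$$\sigma\mathbf w+\mathbf f\sin\phi=\sigma\mathbf J^{-1}\mathbf T^{-1}\boldsymbol\xi+\mathbf f\,(\sin\phi-\alpha).$$

The term $w_z\tan\phi\,\mathbf p$ is $O(\eta|\mathbf p|)$. The derivative of $\alpha\mathbf J\mathbf f/\sigma$ is $O(\varepsilon|\alpha|+\varepsilon^2|\boldsymbol\xi|)$. Moreover $\dot{\mathbf T}=\partial_{\mathbf q}\mathbf T\cdot\tilde{\mathbf v}+O(\eta)$. Using (10), we obtain

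$$\dot{\boldsymbol\xi}=\Big(\frac\sigma j\mathbf E+\mathbf H\Big)\boldsymbol\xi+O\big((\varepsilon+\eta)|\boldsymbol\xi|+\varepsilon|\alpha|\big), \tag{17}$$

where

$$\mathbf H(\mathbf x,\phi)\triangleq(\partial_{\mathbf q}\mathbf T\cdot\tilde{\mathbf v})\,\mathbf T^{-1}-\nu\,\frac{J_{xx}\cos^2\phi}{j^2}\,\mathbf e_z\mathbf e_z^T .$$

The first term of $\mathbf H$ has zero trace, because $\det\mathbf T\equiv1$.

*Averaging.* Write $\mathbf H=\tfrac12(\operatorname{tr}\mathbf H)\mathbf 1+h\mathbf E+\mathbf H_a$, with $\mathbf H_a$ symmetric and traceless. This defines $h$, and $\mathbf H_a$ anticommutes with $\mathbf E$. The substitution $\boldsymbol\xi=\rho(t)e^{\Theta(t)\mathbf E}\boldsymbol\zeta$ turns (17) into

$$\dot{\boldsymbol\zeta}=e^{-2\Theta\mathbf E}\mathbf H_a\boldsymbol\zeta+O\big((\varepsilon+\eta)|\boldsymbol\zeta|+\varepsilon|\alpha|\big). \tag{18}$$

Gronwall's inequality for (16) and (18) gives $|\boldsymbol\zeta|+\varepsilon|\alpha|=O(\beta)$. Hence also $\dot{\boldsymbol\zeta}=O(\beta)$. Now

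$$e^{-2\Theta\mathbf E}=\frac{\mathbf E}{2\dot\Theta}\,\frac{d}{dt}e^{-2\Theta\mathbf E},$$

and both $1/\dot\Theta$ and its derivative are $O(\varepsilon)$. An integration by parts shows that the first term on the right of (18) has integral $O(\varepsilon\beta)$. Together with (15), this proves (13). Integrating (16), whose error term is $O(\varepsilon\beta)$, proves (12). ∎

## 4. Stability out of the sagittal plane

### 4.1 Around the nominal step

The *density* of a subset of a half-line of offsets is the limit, as $L\to\infty$, of the fraction that it occupies among the offsets of that half-line with $|\mu|\le L$.

**Theorem 3.** *Assume H1–H3 and fix a gait.*

1. *If $|k_1k_2|\ge1$, the gait is not stable in space for any offset, under any smooth feedback $\mathbf u(\mathbf x,\phi,\mathbf w)$ that produces it.*

2. *Suppose $|k_1k_2|<1$ and $\delta\ne0$. On the half-line $\mu\delta>0$, the offsets that make the gait stable in space have density*
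$$1\quad\text{if }k_1\le1,\qquad\qquad \frac2\pi\arcsin\frac{1+k_1k_2}{k_1+k_2}\in(0,1)\quad\text{if }k_1>1 .$$
*On the half-line $\mu\delta<0$ they have density zero.*

3. *Suppose $k_1<1$ and $\delta\ne0$. For all large $|\mu|$, the gait is stable in space if $\mu\delta>0$ and unstable if $\mu\delta<0$. Its dominant multiplier is*
$$\lambda=1-\delta/\mu+O(\mu^{-2}). \tag{19}$$

*In particular, if $\nu=0$ and $\dot c_z^-\ne0$, a stabilizing disc speed exists if and only if $|\kappa|<1$, that is,*

$$0<a<\frac{2\det\mathbf J^-}{m\,I_{xx}\,d}.$$

**Proof.** The matrix $\mathbf E\mathbf J^{-1}$ has zero trace. So, in the variables $(\phi,\mathbf p)$, the matrix of (6) has trace $-\nu J_{xx}/j^2$. Liouville's formula and Lemma 1 give, for every $\mu$,

$$\det\mathbf M(\mu)=\rho^2\kappa=k_1k_2 .$$

This proves item 1.

Now fix a large $|\mu|$. Apply Lemma 2 with $\mathbf x$ at its fixed point, and let $(\alpha^-,\boldsymbol\xi^-)$ tend to zero. Then $\eta$ can be taken to tend to zero, and the integrals of the lemma tend to their values on the gait. In the coordinates (11), therefore,

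$$\mathbf M=\begin{pmatrix}1-\delta/\mu+O(\varepsilon^2)&O(\varepsilon)\\ O(\varepsilon)&\mathbf A(\Theta)+O(\varepsilon)\end{pmatrix},\qquad \mathbf A(\Theta)\triangleq e^{\Theta\mathbf E}\operatorname{diag}(k_1,k_2).$$

The nutation phase is

$$\Theta=\mu\int_{\rm step}\frac{dt}{j}+\Theta_0, \tag{20}$$

with $\Theta_0$ independent of $\mu$.

The matrix $\mathbf A$ has determinant $k_1k_2$ and trace $(k_1+k_2)\cos\Theta$, where $k_1+k_2>0$ by Lemma 1. Let $|k_1k_2|<1$. Both eigenvalues of $\mathbf A$ are inside the unit circle exactly when

$$(k_1+k_2)\,|\cos\Theta|<1+k_1k_2. \tag{21}$$

An eigenvalue lies on the circle exactly when equality holds. This happens on a finite set $Z$ of phases modulo $2\pi$.

Keep $\Theta$ outside a fixed neighborhood of $Z$. As $\varepsilon\to0$, two eigenvalues of $\mathbf M$ approach those of $\mathbf A(\Theta)$ uniformly, and so stay away from the unit circle. The third tends to $1$. By the Schur complement formula it satisfies

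$$\lambda=M_{11}+\mathbf M_{12}(\lambda\mathbf 1-\mathbf M_{22})^{-1}\mathbf M_{21}, \tag{22}$$

where the inverse is bounded. This gives (19). For these phases and large $|\mu|$, the gait is therefore stable in space if and only if $\mu\delta>0$ and (21) holds.

The neighborhood of $Z$ can be taken arbitrarily small, and (20) is affine in $\mu$. So the density is zero for $\mu\delta<0$. For $\mu\delta>0$ it is the fraction of phases that satisfy (21). To evaluate this fraction, note that

$$1+k_1k_2-(k_1+k_2)=(1-k_1)(1-k_2),$$

and that $k_2^2\le|k_1k_2|<1$. Item 2 follows.

If $k_1<1$, then $|k_1k_2|<1$ automatically, $Z$ is empty and (21) holds for all phases. This proves item 3. The last assertion follows from items 1 and 2 with (7)–(9). ∎

For example, let $\nu=0$ and let the center of mass be descending at touchdown. If $a\le0$, no disc speed helps. If $0<a<d/2$ and $\kappa>-1$, stable and unstable intervals of forward speeds alternate forever. If $a>d/2$, every high enough forward speed works.

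The condition $\delta\ne0$ cannot be dropped. It fails, for instance, for frictionless gaits with the center of mass at constant height, and then most high speeds fail in both directions.

**Proposition 4.** *Let $\nu=0$, $\dot c_z^-=0$ and $c_z^->0$. On each half-line, the offsets that make the gait stable in space have upper density less than $1/2$.*

**Proof.** By Theorem 3 we may assume $|\kappa|<1$. We compute the term of order $\mu^{-2}$ in (22), working with the linearized system.

In single support $\sigma\alpha$ is constant, and $\sigma^+=\sigma^-$ by (9). So $\alpha$ has the same value at both ends of that phase. The coefficient of $\alpha$ in the linearization of (17) is $\mu^{-1}\mathbf T\frac{d}{dt}(\mathbf J\mathbf f)+O(\varepsilon^2)$. In (18) it is multiplied by $e^{-\Theta\mathbf E}$, so its contribution is $O(\varepsilon^2)$ after an integration by parts. The single support phase thus has the matrix

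$$\begin{pmatrix}1&0\\O(\varepsilon^2)&e^{\Theta\mathbf E}+O(\varepsilon)\end{pmatrix}.$$

For the impact, use (4) and (11) with $\mathbf n^T\mathbf c=0$, $\mathbf K\mathbf J^-\mathbf c^-=\mathbf I\mathbf c^-$ and $\mathbf J^+\mathbf c^+=\mathbf I\mathbf c^+$. Composing the two phases gives $M_{11}=1$ exactly, and

$$\mathbf M_{12}=-\frac{md}\mu\,\boldsymbol\ell^T+O(\varepsilon^2),\qquad \mathbf M_{21}=-\frac{mgd}\mu\,e^{\Theta\mathbf E}\mathbf b+O(\varepsilon^2).$$

Here $\boldsymbol\ell^T\triangleq(\mathbf n^-)^T(\mathbf J^-)^{-1}(\mathbf T^-)^{-1}$ and $\mathbf b\triangleq\mathbf T^+\mathbf I\mathbf e_x$.

Let $\hat{\mathbf K}=\operatorname{diag}(r,\kappa/r)$. The adjugate is linear on $2\times2$ matrices, so

$$(\mathbf 1-\mathbf A)^{-1}e^{\Theta\mathbf E}=\frac{e^{\Theta\mathbf E}-\operatorname{adj}\hat{\mathbf K}}{\det(\mathbf 1-\mathbf A)}.$$

By Lemma 1, (4) and $(\mathbf n^-)^T\operatorname{adj}\big(\mathbf n^+(\mathbf n^-)^T\big)=0$,

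$$\boldsymbol\ell^T(\operatorname{adj}\hat{\mathbf K})\,\mathbf b=\frac{(\mathbf n^-)^T(\operatorname{adj}\mathbf I)\,\mathbf I\mathbf e_x}{(j^-)^2}=-\frac{c_z^-\det\mathbf I}{(j^-)^2}.$$

Away from $Z$, equation (22) now gives

$$\lambda=1+\frac{m^2gd^2}{\mu^2}\cdot\frac{\boldsymbol\ell^Te^{\Theta\mathbf E}\mathbf b+c_z^-\det\mathbf I/(j^-)^2}{\det(\mathbf 1-\mathbf A)}+O(\varepsilon^3).$$

Where (21) holds, the denominator is positive. The numerator is a sinusoid in $\Theta$ with positive mean, so it is positive on more than half of the circle. Remove arbitrarily small neighborhoods of $Z$ and of the zeros of the numerator. At all remaining phases with positive numerator, the gait is unstable for large $|\mu|$. The conclusion follows from (20). ∎

### 4.2 Recovery from a lean

By (19), the contraction weakens as the disc gets faster. Linearization alone therefore leaves open whether the basin of attraction shrinks to a point. We show that it does not when $k_1<1$.

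For a constant $\phi$, the *frozen system* is $\dot{\mathbf x}=\mathbf F(\mathbf x,\phi,0)$ with impact map $\Delta$. It is a planar system and does not depend on $\mu$. Call $\phi_0\in(0,\pi/2)$ *admissible* if the following conditions hold for $|\phi|\le\phi_0$.

- The frozen system has a gait that depends continuously on $\phi$ and is the given gait at $\phi=0$. We denote its state before touchdown by $\mathbf x^*(\phi)$.
- The constants (8) of this gait, with $\nu\cos^2\phi$ in place of $\nu$ in $\rho$, satisfy $k_1(\phi)<1$ and $\delta(\phi)\ne0$.

**Theorem 5.** *Assume H1–H3 and let $\phi_0$ be admissible. There are positive constants $\mu_0,\eta_0,\gamma,C$ with the following property. Let $|\mu|\ge\mu_0$ and $\mu\delta>0$. Every motion that starts at a touchdown with*

$$|\phi|\le\phi_0,\qquad|\mathbf w|\le\eta_0,\qquad|\mathbf x-\mathbf x^*(\phi)|\le\eta_0$$

*makes infinitely many steps. At its $i$-th touchdown,*

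$$|\phi|+|\mathbf w|+|\mathbf x-\mathbf x^*(0)|\le C\,e^{-\gamma i/|\mu|},$$

*and its heading converges.*

**Corollary 6.**

*(a) If $k_1<1$ and $\delta\ne0$, some $\phi_0$ is admissible for the unchanged feedback $\mathbf U(\mathbf x)$. For large offsets with $\mu\delta>0$, the basin of the gait therefore contains a neighborhood independent of $\mu$.*

*(b) Suppose $a>d/2$ and $\dot c_z^-\ne0$, and use the rescaled feedback*

$$\mathbf u=\cos\phi\;\mathbf U\big(\mathbf q_r,\ q_N,\ \tilde{\mathbf v}/\sqrt{\cos\phi}\,\big). \tag{23}$$

*Then every $\phi_0<\pi/2$ is admissible for $\nu=0$, and also for all $\nu>0$ below a bound depending on $\phi_0$.*

**Proof of Theorem 5.** By the implicit function theorem, $\mathbf x^*$ is smooth and some $\phi_2>\phi_0$ is admissible. Choose $\phi_1\in(\phi_0,\phi_2)$. Let $\mathcal K$ be a compact neighborhood of the frozen gaits with $|\phi|\le\phi_2$, prolonged slightly beyond touchdown.

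Take local coordinates on the section around $\mathbf x^*(\phi)$, depending smoothly on $\phi$. The discrete Lyapunov equation gives norms $|\cdot|_\phi$, smooth in $\phi$, in which the frozen return maps contract near their fixed points. By compactness, the radius and the contraction factor can be taken uniform. Fix $k<1$ larger than this factor and than $\max k_1(\phi)$. Put $\gamma\triangleq\frac14\min|\delta(\phi)|$.

Let $(\mathbf x_i,\varphi_i,\alpha_i,\boldsymbol\xi_i)$ be the values of $(\mathbf x,\phi,\alpha,\boldsymbol\xi)$ before the $i$-th touchdown. Define

$$\chi_i\triangleq|\mathbf x_i-\mathbf x^*(\varphi_i)|_{\varphi_i},\qquad \beta_i\triangleq|\boldsymbol\xi_i|+\varepsilon|\alpha_i| .$$

*One step.* Suppose $\chi_i\le\eta_1$, $|\boldsymbol\xi_i|\le\eta_2$ and $|\alpha_i|\le\sin\phi_1$, with $\eta_1,\eta_2,\varepsilon$ small. By (14), $|\varphi_i|\le\phi_1+O(\varepsilon)$.

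While the motion stays in $\mathcal K$ with $|\mathbf w|\le1$, Lemma 2 and (14) give $\mathbf w=O(\beta_i)$. Hence $\phi-\varphi_i=O(\beta_i)$. By (5) and Gronwall's inequality, $\mathbf x(t)$ stays within $O(\beta_i)$ of the solution frozen at $\varphi_i$ with the same initial state. So the motion cannot leave $\mathcal K$ or reach $|\mathbf w|=1$ during the step. By transversality it reaches the next touchdown, within $O(\beta_i)$ of the frozen one.

We may now apply Lemma 2 with $\eta=O(\beta_i)$. The values of $\rho r$ and $\delta$ on this step differ from $k_1(\varphi_i)$ and $\delta(\varphi_i)$ by $O(\chi_i+\beta_i)$. By Lemma 1, the matrix in (13) has Euclidean norm $\rho r$, whatever the phase $\Theta$. Thus, with $C_1$ independent of the small parameters,

$$\begin{aligned}
\chi_{i+1}&\le k\,\chi_i+C_1\beta_i,\\
|\boldsymbol\xi_{i+1}|&\le k\,|\boldsymbol\xi_i|+C_1\varepsilon|\alpha_i|,\\
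|\alpha_{i+1}|&\le(1-2\gamma\varepsilon)|\alpha_i|+C_1\varepsilon|\boldsymbol\xi_i|.
\end{aligned} \tag{24}$$

*Iteration.* Put $L\triangleq2C_1/(1-k)$ and $Y_i\triangleq|\alpha_i|+L\varepsilon|\boldsymbol\xi_i|$. For small $\varepsilon$, the last two inequalities give

$$Y_{i+1}\le(1-2\gamma\varepsilon+LC_1\varepsilon^2)\,|\alpha_i|+\frac{1+k}2\,L\varepsilon|\boldsymbol\xi_i|\le(1-\gamma\varepsilon)\,Y_i .$$

Choose $\eta_1$, then $\eta_2$, then $\mu_0$, so that in addition

$$C_1(\eta_2+\varepsilon)\le(1-k)\eta_1,\qquad C_1\varepsilon\le(1-k)\eta_2 .$$

The set $\{\chi\le\eta_1,\ |\boldsymbol\xi|\le\eta_2,\ Y\le\sin\phi_1\}$ is then mapped into itself. By (11), it contains the stated initial conditions when $\eta_0$ is small and $\mu_0$ is large.

It follows that $|\alpha_i|\le(1-\gamma\varepsilon)^i$. The second inequality of (24), and then the first, give the same decay for $\boldsymbol\xi_i$ and $\chi_i$, up to constants independent of $\mu$. With (14), this is the stated estimate. Finally, $\dot\psi=w_z/\cos\phi$ is $O(\beta_i)$ during step $i$, so the heading converges. ∎

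**Proof of Corollary 6.** Part (a) follows from the implicit function theorem at $\phi=0$.

For (b), first let $\nu=0$. By (1), the frozen system is the planar robot under gravity $g\cos\phi$. With the feedback (23), it becomes the original planar closed loop in the time $t\sqrt{\cos\phi}$. The impact map is linear in the velocities, so it respects this scaling.

A gait therefore exists for every $|\phi|<\pi/2$, and it passes through the same postures. It has $k_1(\phi)=r<1$ and $\delta(\phi)=\Delta_\sigma\sqrt{\cos\phi}\neq0$. On the compact interval $|\phi|\le\phi_0$, the gaits and these strict inequalities persist for small $\nu$. ∎

## 5. Example: two legs and a disc

Take two identical straight legs and a disc on the hip axis. Each leg has length $l$ and mass $m_l$ and is symmetric about its own axis. Its center of mass is at a distance $b\in(0,l)$ from the hip. Let $\theta_1$ and $\theta_2$ be the pitch angles of the stance and swing legs. At touchdown, $\theta_1=-\theta_2=\bar\theta\in(0,\pi/2)$ and $d=2l\sin\bar\theta$.

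Every touchdown posture is fore-aft symmetric, so $I_{xz}=0$ and $a=d/2$. By Lemma 1,

$$r=1,\qquad |k_2|<k_1=\rho\le1 .$$

Differentiating $mc_z=ml\cos\theta_1-m_lb(\cos\theta_1+\cos\theta_2)$ and using (9) gives

$$\Delta_\sigma=d\sin\bar\theta\,\Big[(ml-2m_lb)\,\dot\theta_1^-+m_lb\,(\dot\theta_1^-+\dot\theta_2^-)\Big].$$

The swing foot lands with vertical velocity $-l\sin\bar\theta\,(\dot\theta_1^-+\dot\theta_2^-)$, which is negative. So the second term in the bracket is positive. Also $ml>2m_lb$ and $\Delta_\theta=2\bar\theta$. Hence $\delta>0$ whenever $\dot\theta_1^-\ge0$.

For **every** gait of this robot whose stance leg is not turning backward at touchdown, we obtain the following.

- Without pivot friction, the stabilizing offsets have density one for forward spin and density zero for backward spin.
- With any $\nu>0$, every high enough forward spin stabilizes the gait, with a basin that does not shrink as the speed grows. Every high enough backward spin makes the gait unstable.
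- With the feedback (23), any $\phi_0<\pi/2$ is admissible for small enough $\nu>0$. The proof of Corollary 6(b) applies, because $r=1$ at every touchdown and so $k_1(\phi)=\rho(\phi)<1$.

For an order of magnitude, take $m=10$ kg, $l=0.5$ m, $\sin\bar\theta=1/4$ and $\dot\theta_1^-=\dot\theta_2^-=1.6$ rad/s. Then $\Delta_\sigma=0.5$ N m s. A disc with $I_d=0.04$ kg m² offset by $500$ rad/s has $\mu=20$ N m s. With negligible friction, the leading term of (19) is $0.975$ per step. We have not estimated the remainder for these values.

## 6. Conclusions

The mean speed of the disc, which the planar model does not see, decides whether a planar gait remains stable in space. Under H1–H3 and for $\delta\ne0$, a stabilizing speed exists exactly when $\rho^2|\kappa|<1$. The sign of $\delta$ selects the direction of a fast spin, and $\rho r$ decides whether nutation excludes a positive fraction of the high speeds. This stabilization needs no lateral actuator and no feedback of roll or yaw. When $\rho r<1$ the basin is uniform in the disc speed, and under the conditions of Corollary 6(b) it reaches any given lean below 90°.

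The thresholds on the disc speed have not been computed, and the feet are assumed to lie in the symmetry plane. On the nominal gait, the ground forces and joint torques are those of the planar design, whatever the offset. During recovery from a finite perturbation the foot is treated as an ideal pivot, so lift-off, slipping and torque limits would have to be checked for a given machine.
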